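# Inverse-free Gauss–Newton-type methods of optimal degree for nonlinear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the solution of a nonlinear ill-posed equation $F(x)=y$ in Hilbert spaces can be recovered by a polynomial of degree $N$ in the data. The operator is analytic, and its Taylor series converges geometrically near the set of admissible solutions. Under a source condition with exponent $p>1/2$ and a small source element, an approximate Gauss–Newton method gives polynomials with error $O(N^{-2p})$ and dimension-independent constants. A corresponding rate holds without source or smallness conditions on compact sets where $F$ is injective and its linearizations are uniformly Hölder stable with an exponent above $1/2$. Neither rate can be improved, even for quadratic operators. For $p=1/2$ every exponent below one is attained if the source element is small enough, whereas for $p<1/2$ the best error can decrease arbitrarily slowly.

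**Key words:** nonlinear ill-posed problem, Gauss–Newton-type methods, inverse-free methods, polynomial approximation, source condition, inverse Born series.

## 1. INTRODUCTION

Many inverse problems lead to an equation

$$F(x)=y,\tag{1}$$

where $F$ acts between real Hilbert spaces $H$ and $Y$ and the derivative $F'(x)$ has no bounded inverse. Iteratively regularized Gauss–Newton methods solve such equations with the optimal order of accuracy [2,6,7] if the solution $x^*$ and a test function $u_0$ are related by

$$x^*-u_0=(F'^*(x^*)F'(x^*))^pv\tag{2}$$

with a small element $v$ and a suitable exponent $p$.

These methods invert a linear operator at each step. Following Ulm [18], one may update an approximate inverse instead. Ramm and Smirnova [17] analysed a continuous process of this kind for ill-posed problems. Kangro, Kangro, and Vaarmann [8] proved, for $p=1$, the geometric convergence of the method

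$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'^*(x_k)(F(x_k)-y)+\alpha_k(x_k-u_0)\right],\tag{3}$$

assuming that $D_k$ is a good enough approximate inverse of $M_k=F'^*(x_k)F'(x_k)+\alpha_kI$. In one of their experiments $F$ is quadratic and $D_k=D_{k-1}\sum_{i=0}^3(I-M_kD_{k-1})^i$.

In that experiment no division takes place after the start, so $x_k$ is a polynomial in $y$, of degree at most $13^k$. Every inverse-free method with prescribed parameters produces polynomials when it is applied to a polynomial operator. The limit of what such methods can achieve on a set $S$ of admissible solutions is therefore given by

$$E_N(S,\delta)=\inf_{\deg P\le N}\ \sup\{\|P(y)-x^*\|:\ x^*\in S,\ \|y-F(x^*)\|\le\delta\}.\tag{4}$$

Here a polynomial of degree at most $N$ is a sum $\sum_{j=0}^NP_j(y,\dots,y)$ with bounded $j$-linear mappings $P_j$. For exact data we write $E_N(S)=E_N(S,0)$.

The quantity (4) also limits the accuracy of direct inversion formulas, such as the partial sums of the inverse Born series [4,11]. The guaranteed radius of convergence of that series shrinks as the regularization of $F'(u_0)^{-1}$ is removed, and its sum is in general different from $x^*$. The exact series reversion in [3] requires the derivative to be boundedly left invertible on a subspace known to contain the unknown.

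General approximation theory does not determine the order of (4) either. The inverse of $F$ is typically only Hölder continuous on $F(S)$. The constants in the multivariate Jackson theorem grow with the dimension [14], and on a Hilbert ball even a uniformly continuous function need not be a uniform limit of polynomials [13].

We prove that, for $F$ satisfying the analyticity condition (6) below, $p>1/2$, and small $\|v\|$,

$$E_N(S,\delta)\le C\left(N^{-\gamma}+\delta^{\gamma/(\gamma+1)}\right),\qquad\gamma=2p,\tag{5}$$

and that both terms are of the best possible order. For linear equations, $N^{-2p}$ is the classical optimal rate for polynomials in the *known operator* [12]. In (5) the polynomial depends on the *data* and must also account for the unknown operator $F'(x^*)$. To our knowledge, no sharp estimate of (4) has been available for nonlinear ill-posed problems.

We also obtain (5) without a well-chosen test function, on compact sets where $F$ is injective and the linearized problems satisfy the stability inequality (8) with $\gamma>1$. The methods and the upper bounds are given in Section 2. Section 3 contains the lower bounds and two applications.

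## 2. METHODS AND CONVERGENCE THEOREMS

Throughout this section we suppose that there are numbers $\sigma>1$, $r>0$, and $K\ge1$ for which $F$ extends holomorphically to the set

$$U=\{u_0+\zeta(x^*-u_0)+h:\ x^*\in S,\ \zeta\in\mathbb C,\ |\zeta|\le\sigma,\ h\in H_{\mathbb C},\ \|h\|<r\}$$

in the complexification $H_{\mathbb C}$ of $H$, with

$$\|F(x)\|\le K,\quad\|F'(x)\|\le K,\quad\|F''(x)\|\le K,\qquad x\in U.\tag{6}$$

This holds for a polynomial operator and any bounded $S$. It also holds if $S$ lies in a ball about $u_0$ whose radius is less than the radius of uniform convergence of the Taylor series of $F$.

Write $|A|=(A^*A)^{1/2}$, and let $\gamma,\rho>0$. We use two alternative conditions on the solutions. The first is (2): every $x^*\in S$ has a representation

$$x^*-u_0=|F'(x^*)|^\gamma v,\qquad\|v\|\le\rho.\tag{7}$$

In the second, smoothness is measured by a fixed self-adjoint operator $\Lambda\ge I$ in $H$: for all $x^*\in S$ and all $h$ in the domain of $\Lambda$,

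$$\|\Lambda(x^*-u_0)\|\le\rho,\qquad\|h\|\le\kappa\,\|F'(x^*)h\|^{\gamma/(\gamma+1)}\|\Lambda h\|^{1/(\gamma+1)}.\tag{8}$$

We consider methods of the form

$$x_{k+1}=\bar u_k+W_kD_k\left[y-f_k+A_k(x_k-\bar u_k)\right].\tag{9}$$

Here $\bar u_k$ is a test function and $W_k$ is a linear operator with $\|W_k\|\le1$. The quantities $f_k$, $A_k$, and $D_k$ approximate $F(x_k)$, $F'(x_k)$, and a regularized inverse of $A_kW_k$, respectively. With $\bar u_k=u_0$, $W_k=I$, and no approximation, this is the general scheme of [2].

If $D_k$ were a polynomial of degree about $q^k$ in $A_k$ and $A_k^*$, the degrees of successive steps would multiply, giving a bound of the type $q^{k^2/2}$. We need $O(q^k)$. To obtain it, we split $A_k$ into the increments produced by the earlier steps. The large increments have low degree in $y$ and may occur many times in $D_k$. The increments of high degree are small and will be allowed to occur only a few times.

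We begin with the regularized inverse. Fix a smooth even function $\omega\ge0$ with support in $(-1,1)$ and integral 1, and put

$$\varphi(s)=\int\omega(t)e^{its}\,dt,\qquad\chi(t)=2\int_t^1\omega(s)\,ds.$$

For a bounded operator $A:H\to Y$, let $\widehat A=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$, which is self-adjoint in $H\oplus Y$. For $T>0$, let $R_T(A)=\varphi(T|A|)$, and let $G_T(A):Y\to H$ be the upper right block of

$$\int_0^T\chi(t/T)\,\frac{e^{it\widehat A}-e^{-it\widehat A}}{2i}\,dt.\tag{10}$$

**Lemma 1.** *We have $I-G_T(A)A=R_T(A)$, $\|G_T(A)\|\le T$, and $\|R_T(A)\|\le1$. There is a constant $c_1=c_1(\gamma)$ such that*

$$\|AR_T(A)\|\le\frac{c_1}T,\qquad\|R_T(A)|A|^\gamma\|\le\frac{c_1}{T^\gamma},\qquad\|R_T(A)A^*-R_T(\tilde A)\tilde A^*\|\le c_1\|A-\tilde A\|$$

*for all bounded $A,\tilde A:H\to Y$.*

*Proof.* Integration by parts gives $s\int_0^T\chi(t/T)\sin(ts)\,dt=1-\varphi(Ts)$. Substituting $\widehat A$ for $s$ and taking the upper left block proves the identity. The next four bounds hold because $0\le\chi\le1$ on $[0,1]$, $|\varphi|\le1$, and $\varphi$ decreases faster than any power.

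The last bound follows by a classical argument (see [1]). The operator $R_T(A)A^*$ is the upper right block of

$$\varphi(T\widehat A)\widehat A=\frac iT\int\omega'(t)e^{itT\widehat A}\,dt,$$

and $\|e^{isX}-e^{is\tilde X}\|\le|s|\,\|X-\tilde X\|$ for self-adjoint $X$ and $\tilde X$. ∎

Next we approximate the operator and its derivative. For $\Phi=F$ or $\Phi=F'$, set

$$\Phi_{[s]}(a,h)=\sum_{i=0}^s\sum_{j=0}^4\frac1{i!\,j!}\,\Phi^{(i+j)}(u_0)(a-u_0)^ih^j.$$

**Lemma 2.** *There is a constant $c_2=c_2(K,\sigma,r)$ such that*

$$\|\Phi(a+h)-\Phi_{[s]}(a,h)\|\le c_2(\sigma^{-s}+\|h\|^5)$$

*whenever $\|h\|\le r/4$ and $\|a-x^*\|\le r/(4\sigma)$ for some $x^*\in S$.*

*Proof.* By continuity we may suppose that $h\ne0$. The point $u_0+\zeta(a-u_0)+\eta h$ lies in $U$ for $|\zeta|\le\sigma$ and $|\eta|\le r/(2\|h\|)$. By Cauchy's inequalities, the term with indices $i,j$ in the full double series has norm at most $K\sigma^{-i}(2\|h\|/r)^j$. It remains to sum these bounds over the omitted indices. ∎

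Let $\tau_k$ be a decreasing geometric sequence with

$$0<\tau_0\le\theta_0:=\min\{1,\ r/(8\sigma),\ (64c_2)^{-1/3}\},$$

and let $l=l(k)$ be a nondecreasing sequence of integers with $k/2\le l\le k$. Let $s_k\ge0$ be the least integer with $c_2\sigma^{-s_k}\le\tau_k^2/2$, so that $s_k=O(k+1)$. We define

$$f_k=F_{[s_k]}(x_l,x_k-x_l),\qquad A_k=(F')_{[s_k]}(x_l,x_k-x_l).\tag{11}$$

Suppose that $x^*\in S$ and $\|x_j-x^*\|\le\tau_j$ for $j\le k$. Since $\|x_k-x_l\|\le2\tau_l$ and $\tau_l^2\le\tau_0\tau_k$, Lemma 2 gives $\|f_k-F(x_k)\|\le\tau_k^2$ and $\|A_k-F'(x_k)\|\le\tau_k^2$. With the notation

$$A=F'(x^*),\qquad\xi_k=y-f_k-A_k(x^*-x_k),$$

Taylor's formula then yields

$$\|A_k\|\le2K,\qquad\|A_k-A\|\le2K\tau_k,\qquad\|\xi_k\|\le\|y-F(x^*)\|+3K\tau_k^2.\tag{12}$$

The last ingredient is a truncated exponential. Let $B=B_0+\dots+B_J$. Expand the power series of $e^{itB}$ into products of the $B_j$, and let $Q(t)$ be the sum of the terms in which, for every $j$, the factor $B_j$ occurs at most $n_j$ times. We estimate the error by Dyson's expansion. The use of this expansion to economize on a small but expensive summand is known from Hamiltonian simulation [9]. Here it is applied on all scales at once.

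**Lemma 3.** *If the $B_j$ are self-adjoint, $\|B_j\|\le b_j$, and $|t|\le T$, then*

$$\|e^{itB}-Q(t)\|\le\sum_{j=0}^J\ e^{T(b_{j+1}+\dots+b_J)}\sum_{\nu>n_j}\frac{(Tb_j)^\nu}{\nu!}.\tag{13}$$

*Proof.* The expansion converges absolutely. Let $\nu_j$ be the number of factors $B_j$ in a term. Group the omitted terms according to the largest $j$ with $\nu_j>n_j$. Within such a group, $\nu_0,\dots,\nu_{j-1}$ are unrestricted.

Fix $\nu_j,\dots,\nu_J$, denote their sum by $n$, and put $X=B_0+\dots+B_{j-1}$. Summation over $\nu_0,\dots,\nu_{j-1}$ gives the coefficient of $z_j^{\nu_j}\cdots z_J^{\nu_J}$ in

$$\exp\big(it(X+z_jB_j+\dots+z_JB_J)\big).$$

By the iterated Duhamel formula, this coefficient is a sum of $n!/(\nu_j!\cdots\nu_J!)$ integrals over a simplex of volume $|t|^n/n!$. Each integrand is a product of the prescribed factors $B_j,\dots,B_J$ and of unitary operators $e^{isX}$. Hence the norm of the coefficient is at most

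$$\frac{(Tb_j)^{\nu_j}}{\nu_j!}\cdots\frac{(Tb_J)^{\nu_J}}{\nu_J!}.$$

Summing over $\nu_j>n_j$, over $\nu_{j+1},\dots,\nu_J\ge0$, and over $j$ gives (13). ∎

We can now complete the definition of (9) for $\gamma>1$. Let $m$ be the least positive integer with $(m+1)(\gamma-1)/2>2\gamma+1$, and introduce the constants

$$q=8m+10,\qquad\theta=\min\{\theta_0,\ q^{-\gamma}/(24K)\}.$$

For a number $T_0\ge1$, to be fixed in the proof, put

$$T_k=T_0q^k,\qquad\tau_k=\frac\theta{T_0}q^{-\gamma k},\qquad l=l(k)=\left\lceil\frac{(\gamma+1)k}{2\gamma}\right\rceil.\tag{14}$$

At step $k$ we write $\widehat{A_kW_k}=B_0+\dots+B_{l+1}$, where

$$B_0=\widehat{A_0W_k},\qquad B_j=\widehat{(A_j-A_{j-1})W_k}\quad(1\le j\le l),\qquad B_{l+1}=\widehat{(A_k-A_l)W_k}.$$

Take $T=T_k$, $b_j=4Kq^{-\gamma j}$ for $j\le l$, and $b_{l+1}=b_l$. Let $n_j\ge0$ be the least integer for which the $j$th summand in (13) does not exceed

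$$\eta_k=\frac{\tau_k^2}{(k+2)T_k}.$$

Finally, let $D_k$ be the upper right block of (10) with the two exponentials replaced by $Q(t)$ and $Q(-t)$. The resulting integral is a finite real linear combination of products of the $B_j$, and its coefficients do not depend on $y$. Thus all iterates are polynomials in $y$, provided that $x_0$ is a polynomial and $\bar u_k$ is an affine function of $x_k$.

**Theorem 1.** *Let $\gamma>1$ and let (6) hold. There is a number $\rho_0=\rho_0(\gamma,K,\sigma,r)>0$ with the following property. Suppose that either*

*(i) condition (7) holds with $\rho\le\rho_0$, or*

*(ii) condition (8) holds with any $\rho$, the set $S$ is compact, and $F$ is injective on $S$.*

*Then*

$$E_N(S,\delta)\le C\left(N^{-\gamma}+\delta^{\gamma/(\gamma+1)}\right),\qquad N\ge1,\ \delta\ge0.$$

*For large $N$ and small $\delta$, the bound is achieved by an iterate of (9). In case (i) the constant $C$ depends only on $\gamma$, $K$, $\sigma$, and $r$.*

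**Remark 1.** For exact data the proof gives a series of polynomials $x_0+\sum_k(x_{k+1}-x_k)$ that converges absolutely and uniformly on $F(S)$ to the true solution. In case (i), $S$ need not be compact and $F'(x^*)$ need not be injective. In case (ii), $u_0$ need not be close to the solution. The method then forms its own test functions by smoothing the iterates, an idea borrowed from the Nash–Moser scheme [10].

*Proof.* For a number $\delta_0\in(0,\tau_0^2]$, chosen below, call a pair $(x^*,y)$ *$k$-admissible* if

$$x^*\in S,\qquad\|y-F(x^*)\|\le\delta_k:=\delta_0q^{-(\gamma+1)k}.$$

We first show by induction that

$$\|x_k(y)-x^*\|\le\tau_k\quad\text{for all $k$-admissible pairs}.\tag{15}$$

Assume (15) up to the index $k$, and take a $(k+1)$-admissible pair. It is $j$-admissible for every $j\le k$, so (12) holds for all these indices. Since $\tau_0\le q^{-\gamma}$, it follows that $\|B_j\|\le b_j$ for $0\le j\le l+1$. Put $G_k=G_{T_k}(A_kW_k)$. By Lemma 3,

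$$\|D_k-G_k\|\le T_k(l+2)\eta_k\le\tau_k^2.$$

The bracket in (9) equals $g_k=A_k(x^*-\bar u_k)+\xi_k$. Therefore

$$x_{k+1}-x^*=-h_k+W_kG_k\xi_k+W_k(D_k-G_k)g_k,$$

where

$$h_k=(I-W_kG_kA_k)(x^*-\bar u_k).$$

From $T_k\tau_k\le\theta$, $T_k\delta_k\le\theta\tau_k$, and (12) we get $T_k\|\xi_k\|\le4K\theta\tau_k$. In both cases we shall have $\|x^*-\bar u_k\|\le2$, and hence $\|g_k\|\le8K$. Consequently

$$\|x_{k+1}-x^*\|\le\|h_k\|+12K\theta\tau_k\le\|h_k\|+\tfrac12\tau_{k+1}.$$

To establish (15), it remains to arrange that $\|h_k\|\le\tau_{k+1}/2$ and to provide the initial approximation.

*Case (i).* Take $T_0=1$, $\delta_0=\tau_0^2$, $W_k=I$, and $\bar u_k=x_0=u_0$. If $K^\gamma\rho\le\theta$, then $\|x^*-u_0\|\le\tau_0\le1$, which also starts the induction.

By the polar decomposition, (7) gives $x^*-u_0=A^*w$ with $\|w\|\le K^{\gamma-1}\rho$. Writing $R$ for $R_{T_k}$, we have

$$h_k=R(A_k)A^*w=R(A)|A|^\gamma v+\left[R(A_k)A_k^*-R(A)A^*\right]w+R(A_k)(A-A_k)^*w.$$

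Lemma 1, (12), and the equality $T_k^{-\gamma}=\tau_k/\theta$ give

$$\|h_k\|\le\rho\left(c_1/\theta+2(c_1+1)K^\gamma\right)\tau_k.$$

This is at most $\tau_{k+1}/2$ if $\rho_0$ is small enough.

*Case (ii).* Let $\lambda_k=\rho/\tau_k$, and let $\Pi_k$ be the spectral projection of $\Lambda$ for the interval $[0,\lambda_k]$. Take

$$\bar u_k=u_0+\Pi_k(x_k-u_0),\qquad W_k=\Pi_k+\lambda_k\Lambda^{-1}(I-\Pi_k).$$

Then $\|W_k\|\le1$, $\|\Lambda W_k\|\le\lambda_k$, and $x^*-\bar u_k=W_kz$, where

$$z=\Pi_k(x^*-x_k)+\lambda_k^{-1}(I-\Pi_k)\Lambda(x^*-u_0),\qquad\|z\|\le2\tau_k\le2.$$

Thus $h_k=W_kR_{T_k}(A_kW_k)z$, so that $\|h_k\|\le2\tau_k$ and $\|\Lambda h_k\|\le2\rho$. Moreover, by Lemma 1 and (12),

$$\|Ah_k\|\le\|A_kh_k\|+4K\tau_k^2\le(2c_1+4K)\,\tau_k/T_k.$$

We insert these bounds into (8) and use $\tau_kT_k^\gamma=\theta T_0^{\gamma-1}$:

$$\|h_k\|\le\kappa(2c_1+4K)\left(\frac\rho{\theta T_0^{\gamma-1}}\right)^{1/(\gamma+1)}\tau_k.$$

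As $\gamma>1$, we can fix $T_0$ so large that the right-hand side is at most $\tau_{k+1}/2$ for all $k$.

Now $\tau_0$ is fixed. Since $S$ is compact, $F^{-1}$ is continuous on the compact set $F(S)$, and some orthogonal projection of finite rank moves the points of $S$ by at most $\tau_0/4$. We approximate the coordinates of the projected inverse by the Stone–Weierstrass theorem, using the algebra generated by the constants and the bounded linear functionals on $Y$. This gives a polynomial $x_0$ with $\|x_0(F(x^*))-x^*\|\le\tau_0/2$ on $S$. Polynomials are Lipschitz continuous on bounded sets, so (15) holds for $k=0$ if $\delta_0$ is small enough. This proves (15) in both cases.

*Estimate of the degree.* Let $d_k=\max\{1,\deg x_0,\dots,\deg x_k\}$. In what follows, $C$ denotes constants that depend only on $\gamma,K,\sigma,r$, and $T_0$. By (11), the degrees of $f_j$ and $A_j$ are at most

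$$a_j=4d_j+C(j+1)d_{l(j)}.$$

This sequence is nondecreasing. Hence $\deg B_j\le a_j$ for $j\le l$, and $\deg B_{l+1}\le a_k$. Formula (9) now shows that

$$d_{k+1}\le d_k+(n_{l+1}+1)a_k+\sum_{j=0}^ln_ja_j.\tag{16}$$

For $j\le l$ we have $b_{j+1}+\dots+b_{l+1}\le b_j$, because $q^\gamma\ge2$. Since $\sum_{\nu>n}s^\nu/\nu!\le e^{es-n}$, the $j$th summand in (13) is at most $\exp(4T_kb_j-n_j)$. Therefore

$$n_j\le4T_kb_j+\ln(1/\eta_k)+1\le C\left(q^{k-\gamma j}+k+1\right),\qquad j\le l.$$

The last summand in (13) is at most $s^{n_{l+1}+1}e^s$ with $s=T_kb_l\le Cq^{-(\gamma-1)k/2}$. On the other hand, $\eta_k$ is a constant multiple of $q^{-(2\gamma+1)k}/(k+2)$. By the choice of $m$, we have $n_{l+1}\le m$ for all $k$ from some $k_0$ on.

For $k\ge k_0$, inequality (16) becomes

$$d_{k+1}\le(4m+5)d_k+C(k+1)^3d_l+Cq^k\sum_{j=0}^l(j+1)q^{-\gamma j}d_j.$$

Put $\bar d_k=\max_{j\le k}q^{-j}d_j$. As $q=2(4m+5)$, we obtain

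$$q^{-k-1}d_{k+1}\le\tfrac12\bar d_k+C(k+1)^3q^{l-k}\,\bar d_k+C\sum_{j=0}^l(j+1)q^{-(\gamma-1)j}\,\bar d_j.$$

The difference $k-l(k)$ grows linearly in $k$, and $\gamma>1$. So we can choose $k_1\ge k_0$ such that

$$C(k+1)^3q^{l-k}\le\tfrac18\quad(k\ge k_1),\qquad C\sum_{j>k_1}(j+1)q^{-(\gamma-1)j}\le\tfrac18.$$

For $k\ge k_1$ this gives $q^{-k-1}d_{k+1}\le\frac34\bar d_k+C'\bar d_{k_1}$, and by induction $\bar d_k\le\max\{1,4C'\}\,\bar d_{k_1}$. By (16), $\bar d_{k_1}$ is bounded in terms of $d_0$ and the parameters listed above. We conclude that

$$\deg x_k\le C_*q^k,\qquad k=0,1,\dots.$$

Given $N$ and $\delta$, take the largest $k$ with $C_*q^k\le N$ and $\delta\le\delta_k$. Then $E_N(S,\delta)\le\tau_k$ by (15). One of the two inequalities fails for $k+1$, and this gives the asserted bound. If there is no such $k$, then $N<C_*$ or $\delta>\delta_0$, and the constant polynomial $u_0$ suffices because $S$ is bounded. In case (i), $T_0=d_0=1$ and $\delta_0=\theta^2$, so all constants depend only on $\gamma,K,\sigma,r$. ∎

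This argument does not cover the borderline value $\gamma=1$, that is, $p=1/2$. There we return to the form (3), and replace the update of [8] by a Chebyshev update. For a fixed matrix, Chebyshev acceleration of such updates was used in [16].

Let now $q\ge2$ be arbitrary, and put

$$\mu=\frac1{6q^2},\qquad n=\lceil2q\ln(12q^2)\rceil,\qquad\alpha_k=4K^2q^{-2k}.$$

Define a polynomial $\psi$ by letting $1-s\psi(s)$ be the Chebyshev polynomial of degree $n$ for the interval $\Delta=[1/(4q^2),4]$, normalized to equal 1 at $s=0$. Then

$$|1-s\psi(s)|\le2\left(\frac{4q-1}{4q+1}\right)^n\le\mu,\qquad s\in\Delta.$$

We use (11) with $l=\lceil k/2\rceil$ and $\tau_k=\theta\sqrt{\alpha_k}$, where now $\theta=\min\{\theta_0/(2K),\,\mu/(8K)\}$. Starting from $x_0=u_0$ and $D_{-1}=\alpha_0^{-1}I$, we compute

$$\begin{aligned}M_k&=A_k^*A_k+\alpha_kI,\qquad D_k=\psi(D_{k-1}M_k)D_{k-1},\\x_{k+1}&=x_k-D_k\left[A_k^*(f_k-y)+\alpha_k(x_k-u_0)\right].\end{aligned}\tag{17}$$

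**Theorem 2.** *Let (6) hold and let $0<\gamma'<1$. There are positive numbers $\rho_0$ and $C$, depending only on $\gamma',K,\sigma,r$, such that condition (7) with $\gamma=1$ and $\rho\le\rho_0$ implies*

$$E_N(S,\delta)\le C\left(N^{-\gamma'}+\sqrt\delta\right),\qquad N\ge1,\ \delta\ge0.$$

**Remark 2.** Once $A_k$ is available, a step of (17) takes a fixed number of operator products. The accuracy of the approximate inverse is a hypothesis in [8]. For (17) it is proved, in the weighted form (18).

*Proof.* Choose $q$ so large that $11n\le q^{1/\gamma'}$, and let $\rho_0=\mu\theta/4$. Write $x^*-u_0=A^*w$ with $\|w\|\le\rho$, and put $e_k=x_k-x^*$. All the $D_k$ are self-adjoint. We claim that $\|y-F(x^*)\|\le\tau_k^2$ implies

$$\|M_k^{1/2}e_k\|\le\theta\alpha_k,\qquad\|I-M_k^{1/2}D_kM_k^{1/2}\|\le\mu.\tag{18}$$

The first inequality yields $\|e_k\|\le\tau_k$. The second holds as soon as the spectrum of $X_k=M_k^{1/2}D_{k-1}M_k^{1/2}$ lies in $\Delta$, because $M_k^{1/2}D_kM_k^{1/2}=\psi(X_k)X_k$.

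For $k=0$ we have $\|e_0\|\le K\rho\le\tau_0$ and $\alpha_0I\le M_0\le2\alpha_0I$, which gives (18). Suppose that (18) holds up to the index $k$. From (17),

$$e_{k+1}=(I-D_kM_k)e_k+D_k(A_k^*\xi_k-\alpha_kA^*w).$$

We have $\|M_k^{-1/2}A_k^*\|\le1$. By (12), $\|M_k^{-1/2}A^*\|\le1+2K\theta\le2$ and $\|\xi_k\|\le4K\theta^2\alpha_k$. Hence

$$\|M_k^{1/2}e_{k+1}\|\le(\mu\theta+8K\theta^2+4\rho)\alpha_k\le3\mu\theta\alpha_k=\tfrac12\theta\alpha_{k+1}.$$

In particular $\|e_{k+1}\|\le\tau_{k+1}$, so (12) holds for $k+1$ as well. It follows that $\|A_{k+1}-A_k\|\le4K\tau_k\le\sqrt{\alpha_{k+1}}$, and therefore

$$\frac1{2q^2}M_k\le M_{k+1}\le2M_k.$$

The upper bound gives the first inequality in (18) for $k+1$. The two bounds, together with $(1-\mu)M_k^{-1}\le D_k\le(1+\mu)M_k^{-1}$, place the spectrum of $X_{k+1}$ in $\Delta$. This proves (18).

Let $d_k$ be the largest of 1 and the degrees of $x_0,\dots,x_k$ and $D_{-1},\dots,D_{k-1}$. With $a_k$ as before, (17) gives

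$$d_{k+1}\le n(d_k+2a_k)+2a_k\le10n\,d_k+C(k+1)d_{\lceil k/2\rceil}.$$

For large $k$ we have $C(k+1)(11n)^{\lceil k/2\rceil-k}\le n$. Induction then gives $d_k\le C_*(11n)^k\le C_*q^{k/\gamma'}$. We finish as in Theorem 1, taking the largest $k$ with $C_*q^{k/\gamma'}\le N$ and $\delta\le\tau_k^2$. ∎

## 3. TEST PROBLEMS

We first use two quadratic problems to show that the exponents in Theorem 1 and the restriction $\gamma>1$ are sharp. The lower bounds hold for all polynomials, however they are computed. In both problems $u_0=0$, and (6) holds with $\sigma=2$, $r=1$, and an absolute constant $K$. The space $\ell^2$ of complex sequences, with unit vectors $\mathbf e_j$, is regarded as a real Hilbert space.

**Theorem 3.** *(a) For all $\gamma>0$ and $\rho>0$ there are an injective quadratic operator $F$ and a compact set $S$, satisfying (6), (7), and (8), such that for some $c'>0$*

$$E_N(S,\delta)\ge c'\left(N^{-\gamma}+\delta^{\gamma/(\gamma+1)}\right),\qquad N\ge1,\ 0\le\delta\le1.$$

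*(b) Let $0<\gamma<1$ and $\rho>0$, or let $\gamma=\rho=1$. For every sequence of positive numbers $\epsilon_N\to0$ there are a quadratic operator $F$ and a compact set $S$, satisfying (6), (7), and (8), such that $F$ is injective on $S$ and $E_N(S)\ge\epsilon_N$ for all large $N$.*

**Remark 3.** Suppose that each step of a method multiplies the degree in $y$ by at most a fixed number $\lambda$. On the problem in (a), its worst-case error after $k$ steps is at least a constant multiple of $\lambda^{-\gamma k}$. For such methods, the geometric convergence found in [8] therefore cannot be improved to uniform superlinear convergence.

*Proof.* (a) Let $H=Y=\mathbb R\oplus\ell^2$ and $0<c\le1$. Put

$$F(t,z)=\big(t,\ ((t+i/j)z_j)_{j\ge1}\big),\qquad S=\{(t,\zeta\mathbf e_j):\ j\ge1,\ |t|\le c,\ |\zeta|\le cj^{-\gamma}\}.$$

The operator is injective, the set is compact, and

$$F'(t,z)(s,h)=\big(s,\ ((t+i/j)h_j+sz_j)_j\big).$$

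Let $\Lambda(s,h)=(s,(j^\gamma h_j)_j)$. For $x^*\in S$ and $A=F'(x^*)$ we have $\|\Lambda x^*\|\le2c$, and $\|\Lambda^{-1/\gamma}x\|\le3\|Ax\|$ for all $x\in H$. The interpolation inequality for powers of $\Lambda$ gives (8) with $\kappa=3$, provided that $2c\le\rho$.

To check (7), let $x^*=(t,\zeta\mathbf e_j)$. The subspace $\mathbb R\oplus\mathbb C\mathbf e_j$ reduces $A$, and on it $\|A^{-1}\|\le3j$. For $\mathbf e=(1,0)$ we compute

$$\|(A^*A-I)\mathbf e\|=\|(|\zeta|^2,\ (t-i/j)\zeta\mathbf e_j)\|\le2|\zeta|.$$

If $\Pi$ is the spectral projection of $A^*A$ for $[0,1/2]$, it follows that $\|\Pi\mathbf e\|\le4|\zeta|$ and $\|\Pi x^*\|\le5|\zeta|$. Thus

$$\big\||A|^{-\gamma}x^*\big\|\le2^{\gamma/2}\cdot2c+5|\zeta|(3j)^\gamma\le7\cdot3^\gamma c.$$

We fix $c$ so small that $7\cdot3^\gamma c\le\rho$.

Given $N$, let $j=\lceil9N/c\rceil$ and $b=1/j$. Consider the segment of exact data

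$$y(t)=(t,\ cb^{\gamma+1}\mathbf e_j),\qquad|t|\le c.$$

The corresponding solutions are $(t,\zeta(t)\mathbf e_j)\in S$ with $\zeta(t)=cb^{\gamma+1}/(t+ib)$, and

$$-\frac{\operatorname{Im}\zeta(t)}{cb^\gamma}=\frac{b^2}{t^2+b^2}.$$

Suppose that a polynomial of degree at most $N$ had error at most $cb^\gamma/8$ on $F(S)$. Its restriction to the segment would give a real polynomial $P$ of degree at most $N$ that differs from $b^2/(t^2+b^2)$ by at most $1/8$ on $[-c,c]$. Then $|P|\le9/8$ there, and $P(0)-P(b)\ge1/4$. But Bernstein's inequality gives

$$|P'(t)|\le\frac{9N}{8\sqrt{c^2-t^2}}\le\frac{2N}c,\qquad0\le t\le b,$$

so that $P(0)-P(b)\le2/9$. This contradiction shows that

$$E_N(S)\ge\frac c8\left(\frac c{10N}\right)^\gamma.$$

For $0<\delta\le c$, take $j=\lceil(c/\delta)^{1/(\gamma+1)}\rceil$. Both points $(0,\pm cj^{-\gamma}\mathbf e_j)$ are compatible with the data $y=0$ at noise level $\delta$. Hence $E_N(S,\delta)\ge cj^{-\gamma}\ge2^{-\gamma}c\,(\delta/c)^{\gamma/(\gamma+1)}$. Since $E_N(S,\delta)$ is nondecreasing in $\delta$, part (a) follows.

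(b) For each $j$ there is a $t_j\in(0,\pi)$ such that no trigonometric polynomial of degree at most $j$ approximates $e^{it/2}$ within $1/2$ on $[-t_j,t_j]$. Otherwise, such approximations on a sequence of intervals increasing to $(-\pi,\pi)$ would form a bounded sequence in a finite-dimensional space. A limit point would be periodic, and its value at $\pi$ would lie within $1/2$ of both $i$ and $-i$, which is impossible.

Choose $b\in(0,1/2]$ with $(2b)^{1-\gamma}\le\rho$, and let $b_j=\min\{b,2\epsilon_j\}$. In $H=Y=\ell^2$ put

$$F(z)=(z_j^2+2b_jz_j)_j,\qquad S=\{b_j(e^{it/2}-1)\mathbf e_j:\ j\ge1,\ |t|\le t_j\}.$$

The set $S$ is compact. Its points are mapped to $b_j^2(e^{it}-1)\mathbf e_j$, so $F$ is injective on $S$. At every $x^*\in S$ we have $|F'(x^*)|=\operatorname{diag}(2b_j)$. Hence (7) and (8) hold with $\Lambda=\operatorname{diag}((2b_j)^{-\gamma})$, $v=\Lambda x^*$, and $\kappa=1$.

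On the $N$th arc of data, the $N$th coordinate of a polynomial of degree at most $N$ is a trigonometric polynomial of degree at most $N$ in $t$. Therefore $E_N(S)\ge b_N/2$, which equals $\epsilon_N$ for large $N$. ∎

We turn to two applications of case (ii) of Theorem 1. The first is the integral equation used in [8], with a general right-hand side:

$$\sin\left(\int_0^tx(s)\,ds\right)=y(t),\qquad H=Y=L^2(0,1/2).$$

There the test function had to be chosen with knowledge of the boundary value $x^*(1/2)$. We take $u_0=0$ and

$$S=\{x:\ \|x\|_{H^\gamma}\le\rho,\ \|x\|_{L^2}\le2\},$$

where $\gamma\ge2$ is an integer and $H^\gamma$ is the Sobolev space.

The operator is entire and bounded on bounded sets, so (6) holds. Let $V$ denote integration from 0. On $S$ we have $|Vx|\le\sqrt2<\pi/2$. Thus $F$ is injective on the compact set $S$, and $\|F'(x)h\|\ge\cos(\sqrt2)\,\|Vh\|$. The Sobolev interpolation inequality, applied to $Vh$, gives

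$$\|h\|_{L^2}\le C\|Vh\|_{L^2}^{\gamma/(\gamma+1)}\|h\|_{H^\gamma}^{1/(\gamma+1)}.$$

This is (8) for the operator $\Lambda$ with $\|\Lambda h\|=\|h\|_{H^\gamma}$. So $E_N(S)=O(N^{-\gamma})$, and no boundary values are needed.

The second application is the identification of a diffusion coefficient from one interior measurement. Let $\Omega$ be a bounded smooth domain of dimension at most three. Let $F(a)=y$ be the solution of

$$-\operatorname{div}(a\nabla y)=1\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$

and take $H=H^2(\Omega)$ and $Y=L^2(\Omega)$.

**Corollary.** *Let $s\ge7$ be an integer, and let $S=\{a:\ \|a\|_{H^s}\le R,\ a\ge a_{\min}\}$ with arbitrary $R>0$ and $a_{\min}>0$. Then the estimate of Theorem 1 holds with*

$$\gamma=\frac{(s-1)(s-2)}{4s-2}.$$

*Proof.* The set $S$ is compact in $H$. Let $u_0$ be a constant that bounds all $a\in S$ from above, so that $|a-u_0|\le u_0-a_{\min}$. Since $H\subset L^\infty$, the real parts of the functions in $U$ are at least $a_{\min}/2$ if $\sigma-1$ and $r$ are small. The Lax–Milgram lemma then gives (6).

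We use a known stability argument (cf. [5,15]). For $a\in S$, $y=F(a)$, $h\in H^s$, and $g=h/a$, integration by parts yields

$$-\int_\Omega g\operatorname{div}(h\nabla y)=\frac12\int_\Omega g^2-\frac12\int_{\partial\Omega}ag^2\,\partial_\nu y\ge\frac12\int_\Omega g^2,$$

because the outer normal derivative $\partial_\nu y$ is nonpositive by the maximum principle. Hence

$$\|h\|_{L^2}\le2u_0\|\operatorname{div}(h\nabla y)\|_{L^2}.$$

Taking for $h$ the difference of two coefficients with the same data shows that $F$ is injective on $S$.

The function $z=F'(a)h$ vanishes on the boundary and satisfies $-\operatorname{div}(a\nabla z)=\operatorname{div}(h\nabla y)$. Thus $\|h\|_{L^2}\le C\|z\|_{H^2}$. Elliptic regularity gives $\|y\|_{H^{s+1}}\le C$ and $\|z\|_{H^{s+1}}\le C\|h\|_{H^s}$, uniformly on $S$. By interpolation,

$$\|h\|_{L^2}\le C\|z\|_{L^2}^{(s-1)/(s+1)}\|h\|_{H^s}^{2/(s+1)},\qquad\|h\|_{H^2}\le C\|h\|_{L^2}^{(s-2)/s}\|h\|_{H^s}^{2/s}.$$

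Together these inequalities give (8) with $\|\Lambda h\|_{H^2}=\|h\|_{H^s}$ and

$$\frac\gamma{\gamma+1}=\frac{(s-1)(s-2)}{s(s+1)}.$$

For $s\ge7$ we have $\gamma>1$, so Theorem 1 applies. ∎

## 4. CONCLUDING REMARKS

We have found the best order with which polynomials in the data can solve analytic ill-posed equations under the hypotheses of Theorem 1. On small source sets with $p>1/2$, the degree $O(\epsilon^{-1/(2p)})$ is sufficient for the accuracy $\epsilon$, and in the worst case it is also necessary. The same polynomials have the optimal order of accuracy for noisy data. The lower bound refers to the whole class of problems. A particular operator, such as those in our two applications, may allow a faster rate.

Three questions remain open. For $p=1/2$ and a fixed small source element, Theorems 2 and 3 do not decide whether the order is exactly $N^{-1}$. The starting polynomial in case (ii) of Theorem 1 comes from the Stone–Weierstrass theorem, and we have no explicit bound for its degree. Finally, method (9) is optimal with respect to the degree, and we make no such claim for its operation count. It would be useful to attain the same degree with a fixed number of operator products per step, as in (17).
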